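# Threshold controls for the coupled sediment–algae problem with discrete and random observation: optimality and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka et al. proposed a two-variable impulse control model of sediment and algae below a dam. They conjectured that the storage should be refilled when it is observed below an algae-dependent threshold. Their verification concerns the case without algae, with uniformly distributed jumps, under a solvability hypothesis. We treat the coupled model, with flushing driven by any nonzero subordinator. The value function is the unique bounded solution of the Hamilton–Jacobi–Bellman (HJB) equation in integral form. We find an explicit number $c^*$ such that a threshold control is optimal for all fixed costs and all algae data if and only if the unit cost is at most $c^*$. Above $c^*$ we give two sufficient conditions, which bound the algae disutility in terms of the costs. The first covers all the coupled cases computed by Yoshioka et al. The second applies to log-convex jump tails and cannot be relaxed by any constant factor. The unrestricted conjecture is false, even for logistic growth, linear disutility and truncated exponential jumps. For uniform jumps without algae, we determine exactly the costs for which it fails.

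**Keywords:** Sediment–algae management; Impulse control; Poisson observation; Subordinator; Threshold control

## 1. Introduction

This paper asks when a threshold rule is optimal in a stochastic control model of river restoration. We recall the problem, review what is known, and then describe our results.

### 1.1 Problem background

A dam deprives the reach below it of sediment. Moving sediment scours nuisance algae from the riverbed, so its absence allows them to accumulate. A manager can bring in sediment at a fixed plus a proportional cost, but sees the river only at occasional visits.

Yoshioka, Tsujimura, Hamagami, Yaegashi and Yoshioka [1] modelled this situation with two variables, the sediment storage and the algae population. Floods reduce both at once. At each arrival time of a Poisson process, the manager either fills the storage or does nothing. Equation (11) of [1] conjectures that it is optimal to fill when the storage is at most a level depending on the population. Both the practical use of the model and its Fokker–Planck equation rely on this form of the control.

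### 1.2 Mathematical background

The main result of [1], Proposition 2 there, verifies a threshold control under three restrictions: there are no algae, the jump sizes are uniform on $(0,1)$, and a nonlinear system has a unique solution with threshold in $(0,1)$. The coupled problem was studied numerically.

Related exact solutions also omit the algae. They concern a constant flushing rate [2], execution delay [3], and a long-run average problem with stable jumps in which only an empty storage may be refilled [4]. A model with random streamflow and model uncertainty appears in [5]. We know of no earlier proof or disproof of the conjecture for the coupled problem.

Control at Poisson times was studied by Wang [6]. Sampling at those times gives a discounted decision process, to which Blackwell's contraction argument applies [7]. Without algae, the sampled problem resembles the inventory models of Scarf [8] and Veinott [9], with a lump-sum shortage penalty as in [10, 11]. From [9] we borrow the idea of absorbing the purchase cost into a one-period cost and using the interval on which that cost decreases. Those inventory theorems do not apply here, because the refill level is prescribed and the second state variable retains the effects of past shortages.

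Log-convex Lévy tails are known to yield simple optimal controls in dividend problems [12], and Miao [13] recently characterized barrier optimality within a class of claim distributions. We use a preservation theorem for log-convexity due to Shanthikumar [14].

### 1.3 Objectives and contributions

We allow any nonzero subordinator as the flushing process, including drift and infinite activity. After identifying the value function by a standard argument (**Propositions 1–2**), we prove the following.

- A threshold control is optimal in the coupled problem for all fixed costs and all algae data exactly when the unit cost $c$ is at most an explicit number $c^*$ (**Proposition 3**).
- For larger $c$, it remains optimal under either of two explicit bounds on the algae disutility. The second bound requires a log-convex jump tail (**Proposition 4**).
- The coupling alone can destroy the threshold structure, within the model class used for the computations of [1] (**Proposition 5**).
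- For uniform jumps without algae, the solvability hypothesis of [1] can be replaced by a necessary and sufficient condition on the costs (**Proposition 6**).
- In all the coupled cases computed in [1], a threshold control is optimal and its threshold is a continuous curve (**Proposition 7**).

Section 2 sets up the model. Section 3 contains the main results, and Section 4 applies them to the cases studied in [1]. Section 5 concludes. The proofs are in the Appendices.

## 2. Mathematical model

### 2.1 Stochastic differential equations

Let $L$ be a subordinator, not identically zero, with drift $\mu\ge0$ and Lévy measure $\nu$. Write $\bar\nu(x)=\nu([x,\infty))$ and $\lambda=\nu((0,\infty))\le\infty$. The growth coefficient $f\in C^1([0,1])$ satisfies $f(0)=f(1)=0$, and $\xi>0$ is the detachment coefficient.

The state space is $D=[0,1]^2$. Without intervention, the storage and the population starting from $(x,y)$ are given by

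$$
X^x_t=(x-L_t)^+,\qquad \log Y^{x,y}_t=\log y+\int_0^t\frac{f(Y^{x,y}_s)}{Y^{x,y}_s}\,ds-\xi\min\{L_t,x\},\tag{1}
$$

with $Y^{x,0}\equiv0$. For $\mu=0$ and $\lambda<\infty$, this is the model of [1]. We also allow $x=\infty$ in the second equation, which represents unlimited sediment. **Appendix A** shows that (1) has a unique solution with the following properties.

- **(P1)** $Y^{x,y}_t$ lies in $[0,1]$. It is continuous in $(x,y)$, nonincreasing in $x$ and nondecreasing in $y$.
- **(P2)** $Y^{x,y}_t=Y^{\infty,y}_t$ if $L_t\le x$.

### 2.2 Sediment replenishment

The observation times $\tau_1<\tau_2<\cdots$ form a Poisson process of rate $\Lambda>0$, independent of $L$. At $\tau_j$ the manager sees $O_j=(X_{\tau_j},Y_{\tau_j})$ and adds $\eta_j\in\{0,1-X_{\tau_j}\}$ to the storage. The dynamics (1) then restart from the new state. A control $\eta$ is admissible if each $\eta_j$ is a measurable function of the observation times and observed states up to $\tau_j$.

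Let $\delta,c,d>0$, and let $S$ be continuous and nondecreasing on $[0,1]$ with $S(0)=0$. With $\chi$ denoting an indicator, the objective and value functions are

$$
\phi(x,y,\eta)=\mathbb E^{x,y}\Big[\int_0^\infty e^{-\delta t}\big(\chi_{\{X_t=0\}}+S(Y_t)\big)dt+\sum_{j\ge1}e^{-\delta\tau_j}\big(c\eta_j+d\chi_{\{\eta_j>0\}}\big)\Big],\qquad \Phi=\inf_\eta\phi .\tag{2}
$$

A *threshold control* has the form

$$
\eta_j=(1-X_{\tau_j})\,\chi_{\{X_{\tau_j}\le\bar x(Y_{\tau_j})\}}\tag{3}
$$

with a Borel function $\bar x:[0,1]\to(-\infty,1]$. It is *optimal* if it attains $\Phi$ from every initial state.

### 2.3 Hamilton–Jacobi–Bellman equation

Set $q=\delta+\Lambda$ and $\Sigma=S(1)/\delta$. Let $\mathbf e$ be an exponential time of rate $q$, independent of $L$. When the time index is omitted, $X^x$ and $Y^{x,y}$ are evaluated at $\mathbf e$. Define

$$
\mathcal M\psi(x,y)=\min\{\psi(x,y),\ \psi(1,y)+c(1-x)+d\}.\tag{4}
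$$

The integral form of the HJB equation, derived formally in Appendix A of [1], is

$$
\Phi=\mathcal T\Phi,\qquad \mathcal T\psi(x,y)=\frac1q\,\mathbb E\big[\chi_{\{X^x=0\}}+S(Y^{x,y})+\Lambda\mathcal M\psi(X^x,Y^{x,y})\big].\tag{5}
$$

The net gain from replenishing is

$$
u(x,y)=\Phi(x,y)-\Phi(1,y)-c(1-x)-d.\tag{6}
$$

We write $u^\pm=\max\{\pm u,0\}$. The next two propositions are proved in **Appendix A**.

***Proposition 1***

*(a) $\Phi$ is the unique bounded Borel solution of (5). Every admissible control satisfies*

$$
\phi(x,y,\eta)-\Phi(x,y)=\mathbb E^{x,y}\sum_{j\ge1}e^{-\delta\tau_j}\big[u^+(O_j)\chi_{\{\eta_j=0\}}+u^-(O_j)\chi_{\{\eta_j>0\}}\big].\tag{7}
$$

*(b) $\Phi$ is nonincreasing in $x$ and nondecreasing in $y$, and $\Phi(x,1)-\Phi(x,0)\le\Sigma$. Moreover, $\Phi(x_n,y_n)\to\Phi(x,y)$ whenever $(x_n,y_n)\to(x,y)$ with $x_n\le x$.*

*(c) Assume $\mu=0$ and $\lambda<\infty$. Then $\Phi$ is the unique bounded Borel function that is $C^1$ along the flow $\dot y=f(y)$ and satisfies, at every point of $D$,*

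$$
\delta\Phi-f\,\partial_y\Phi+\int\big\{\Phi(x,y)-\Phi\big((x-z)^+,ye^{-\xi\min\{x,z\}}\big)\big\}\nu(dz)+\Lambda(\Phi-\mathcal M\Phi)=\chi_{\{x=0\}}+S(y).\tag{8}
$$

*Here $f\,\partial_y\Phi$ denotes the derivative along the flow.*

An *inversion* is a triple $(a,b,y)$ with $a<b$ and $u(a,y)<0<u(b,y)$. At such a triple, waiting is strictly better at the lower storage and refilling is strictly better at the higher one.

***Proposition 2***

*An optimal threshold control exists if and only if there is no inversion. In that case one may take*

$$
\bar x(y)=\sup\{x\in[0,1]:u(x,y)>0\},\qquad \sup\emptyset=-1.\tag{9}
$$

## 3. Analysis of the coupled case

### 3.1 The critical unit cost

Put $Z=L_{\mathbf e}$ and define

$$
\beta(x)=\mathbb P(Z\ge x),\qquad k(x)=\delta+\Lambda\beta(x),\qquad H(x)=\beta(x)+c\int_0^xk(s)\,ds.\tag{10}
$$

The function $\beta$ is positive, nonincreasing and left-continuous. It equals $\mathbb E[e^{-qT_x}]$, where $T_x=\inf\{t\ge0:L_t\ge x\}$. One may read $H/q$ as the cost of depletion and of sediment over one observation interval. Define

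$$
\hat x=\max\{x\in[0,1]:H\text{ is nonincreasing on }[0,x]\},\qquad c^*=\inf_{0\le a<b\le1}\frac{\beta(a)-\beta(b)}{\int_a^bk(s)\,ds}.\tag{11}
$$

The maximum exists by left-continuity, and $\hat x=1$ if and only if $c\le c^*$. Neither quantity depends on $d$, $f$, $\xi$ or $S$.

Our first main result is proved in **Appendix C**, using the estimates of **Appendix B**.

***Proposition 3***

*Fix $L$, $\delta$, $\Lambda$, $c$ and $f$. An optimal threshold control exists for every choice of $(d,\xi,S)$ if and only if $c\le c^*$.*

*For every $c$ and every $(d,\xi,S)$, the threshold control $\eta$ given by (9) satisfies*

$$
\phi(x,y,\eta)\le\Phi(x,y)+\frac{\Lambda q}{\delta^2}(c-c^*)^+\quad\text{on }D.
$$

In particular, for $c\le c^*$ the conjecture holds with no convexity assumption on $f$ or $S$ and no bound on the strength of the coupling.

### 3.2 Unit costs above the critical value

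For $c>c^*$ some restriction on $(d,\xi,S)$ is unavoidable. Our second main result, proved in **Appendix D**, gives two such restrictions. They involve the algae only through $S(1)$.

***Proposition 4***

*The threshold control given by (9) is optimal, and $\bar x(y)\le\hat x$ for all $y$, under either of the following conditions.*

**(A)** *$H(x)+q\Sigma\beta(x)\le\delta(c+d)$ for all $x\in(\hat x,1]$.*

**(B)** *The function $\delta+\bar\nu$ is log-convex on $(0,\infty)$, and $S(1)\,\mathbb E[e^{-\delta T_{\hat x}}]\le\delta^2d/q$.*

*Condition (B) ceases to be sufficient if $\delta^2d/q$ is multiplied by any constant larger than $1$.*

*Suppose that $\mu=0$, that $\lambda<\infty$, and that $e^{\theta x}\bar\nu(x)$ is nonincreasing for some $\theta>0$. Put $\gamma=q\theta/(q+\lambda)$. Then (A) holds whenever*

$$
\gamma>c\Lambda\quad\text{and}\quad \frac{c\,(\delta+qS(1))}{\gamma-c\Lambda}+\frac{c\Lambda}{\gamma}\le\delta d.\tag{12}
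$$

***Remark 1***

Sums of log-convex functions are log-convex. The first requirement of (B) therefore holds for pure drift, and for exponential mixtures and gamma, stable and tempered stable subordinators with any drift. It also holds for the truncated exponential measure of [1],

$$
\nu(dz)=\lambda\,\frac{\theta e^{-\theta z}}{1-e^{-\theta}}\,\chi_{(0,1)}(z)\,dz,\tag{13}
$$

provided that $\delta\ge\lambda/(e^\theta-1)$. Indeed, $\delta+\bar\nu$ is then the maximum of $\delta$ and a function $A_0+A_1e^{-\theta x}$ with $A_0,A_1\ge0$. If $S\equiv0$, the second requirement of (B) holds for all costs.

### 3.3 Failure under logistic growth and linear disutility

The coupled counterexamples in the proof of **Proposition 3** use a steep disutility. The conjecture also fails for the functional forms used in [1], as we prove in **Appendix E**.

***Proposition 5***

*Let $f(y)=Gy(1-y)$, $S(y)=S_0y$ and $\mu=0$, and let $\nu$ be given by (13). Set*

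$$
\delta=0.1,\quad \xi=4.9,\quad \lambda=\theta,\quad c=d=n,\quad S_0=\frac{0.85\,e^5}{49}\,n .
$$

*For every sufficiently large $\Lambda$ there is $\varepsilon>0$ with the following property. If $G$, $1/\theta$ and $1/n$ lie in $(0,\varepsilon)$, then no threshold control is optimal, although one is optimal when $S$ is replaced by $0$.*

In this example the manager wants only one more delivery. Postponing it defers the payment but increases the total quantity bought. A low storage means a large payment, so postponement is worthwhile at a low storage and not at a higher one.

## 4. Application

### 4.1 Uniform jump sizes

Let $\mu=0$ and $\nu(dz)=\lambda\chi_{(0,1)}(z)\,dz$, as in Proposition 2 of [1]. Set $\kappa_1=\lambda/(\delta+\lambda)$, $\kappa_2=\lambda/(q+\lambda)$ and

$$
\begin{aligned}
C(\zeta)&=\frac{\kappa_1}{(\delta+\lambda)e^{-\kappa_1\zeta}+\Lambda(1-\kappa_1\zeta)},\qquad
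R(x)=\Big(\frac1{q+\lambda}+\frac{c\Lambda}\lambda\Big)e^{\kappa_2x}-\frac{c\Lambda}\lambda,\\
\Delta(x)&=R(x)\big(e^{\kappa_1(1-x)}-1\big)-c(1-x).
\end{aligned}\tag{14}
$$

The function $C$ is strictly increasing on $[0,1]$. If $c>C(0)$, then $R'(0)<c$, so the equation $R(x)=R(0)+cx$ has a unique positive root $x^\sharp$. The next result is proved in **Appendix F**.

***Proposition 6***

*(a) For uniform jumps, $c^*=C(0)=\lambda/\{(\delta+\lambda)(q+\lambda)\}$.*

*(b) Assume also that $S\equiv0$. An optimal threshold control fails to exist if and only if $c=C(\zeta)$ for some $\zeta\in(0,1)$ and $d_1<d<d_2$, where*

$$
d_1=\Delta(\min\{x^\sharp,1\}),\qquad d_2=\frac c{\kappa_1}\big(e^{\kappa_1(1-\zeta)}-1\big)-c(1-\zeta).
$$

*For each such $c$ we have $0\le d_1<d_2$. In the case of failure, the set of storages with $u>0$ is $\{0\}\cup(a,b)$ for some $0<a<b<1$.*

The example in Section 2.5 of [1] has $\delta=0.1$, $\lambda=0.2$, $\Lambda=0.25$ and $c=0.35$. Here $c^*=40/33$, so a threshold control remains optimal when algae are added and $d$ is changed arbitrarily. With the same rates and $c=2$, we have $d_1=0$ and $d_2\approx0.083$.

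***Remark 2***

The solvability hypothesis of [1] says that $\Delta(x)=d$ has exactly one root in $(0,1)$; see equation (27) there. A tangential root has to be excluded from that hypothesis. Indeed,

$$
\Delta'(x)=\big(c-R'(x)\big)\Big(1+\frac{\Lambda}{\delta+\lambda}e^{\kappa_1(1-x)}\Big).
$$

For $c$ slightly above $c^*$, the function $\Delta$ therefore has a strict maximum at some $x_m\in(0,1)$. For $d=\Delta(x_m)>0$ the root is unique. On $(0,x_m)$, however, the candidate of [1] has net gain $cx-R(x)-\{cx_m-R(x_m)\}<0$. It replenishes where the gain is negative, so it does not solve (8).

### 4.2 The coupled cases computed in [1]

Section 4.2 of [1] uses (13) with $\lambda=1$ and $\theta=50$ or $60$, cut off at $z=0.25$. The disutility is $S(y)=y$ or $S(y)=4\max\{y-0.5,0\}$. The following result, proved in **Appendix G**, covers all these cases, with or without the cut-off.

***Proposition 7***

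*Let $\delta=\Lambda=0.15$, $c=0.30$ and $d=0.15$. Assume that $\mu=0$, that $\lambda\le1$, that $e^{50x}\bar\nu(x)$ is nonincreasing, and that $S(1)\le4.5$. Then, for every $f$ and $\xi$, condition (A) holds and the threshold control given by (9) is optimal. Its threshold $\bar x$ is continuous, with values in $[0,1/2]$.*

## 5. Conclusions

In the coupled model, the threshold conjecture of [1] holds for all fixed costs and algae data exactly when $c\le c^*$. It also holds under (A) or (B), and in particular for the coupled cases computed in [1]. Without restrictions it is false. Either the jump law or the coupling alone can cause the failure.

For an individual coupled problem with $c>c^*$, conditions (A) and (B) are only sufficient, and an explicit necessary and sufficient condition remains open. We have not analyzed the Fokker–Planck equation of [1]. **Proposition 7** does justify the form of the control assumed in that equation for the computed cases.

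## Appendices

### Appendix A: Proofs of Propositions 1 and 2

**A.1 The dynamics.** Extend $\ell\mapsto e^{-\ell}f(e^\ell)$ by $0$ to $\ell>0$. This function is Lipschitz and bounded by $\|f'\|_\infty$. Hence (1) has a unique pathwise solution, continuous in $(x,\log y)$, and (P2) holds. Continuity at $y=0$ follows from $Y_t^{x,y}\le ye^{\|f'\|_\infty t}$.

Let $x'\le x$ and $y'\ge y>0$. The difference $\rho=\log Y^{x',y'}-\log Y^{x,y}$ satisfies $d\rho_t=a_t\rho_t\,dt+dA_t$. Here $a$ is bounded, $\rho_0\ge0$, and $A_t=\xi(\min\{L_t,x\}-\min\{L_t,x'\})$ is nondecreasing. Variation of constants gives $\rho\ge0$. Since $Y^{0,1}\equiv1$, (P1) follows.

**A.2 Proof of Proposition 1.** On bounded Borel functions, $\mathcal T$ is order-preserving and is a contraction with modulus $\Lambda/q$. Let $\psi$ be its fixed point.

Fix a control. Let $P_j$ be the state just after $\tau_j$, with $\tau_0=0$ and $P_0=(x,y)$. Let $\mathcal F_j$ be the history up to $\tau_j$. By independence of increments, the equation $\psi=\mathcal T\psi$ gives

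$$
e^{-\delta\tau_j}\psi(P_j)=\mathbb E\Big[\int_{\tau_j}^{\tau_{j+1}}e^{-\delta t}\big(\chi_{\{X_t=0\}}+S(Y_t)\big)dt+e^{-\delta\tau_{j+1}}\mathcal M\psi(O_{j+1})\,\Big|\,\mathcal F_j\Big].\tag{15}
$$

The difference $c\eta_j+d\chi_{\{\eta_j>0\}}+\psi(P_j)-\mathcal M\psi(O_j)$ equals the bracket in (7), with $u$ formed from $\psi$. Take expectations in (15), sum over $j$, and use $\mathbb E e^{-\delta\tau_j}=(\Lambda/q)^j$. This gives (7) with $\psi$ in place of $\Phi$. Its right side is nonnegative, and it vanishes for the control that replenishes exactly when $u>0$. Hence $\psi=\Phi$, which proves (a).

The bounded Borel functions with the properties in (b) form a nonempty closed set. The operator $\mathcal M$ preserves this set. So does $\mathcal T$, by (P1), dominated convergence and the identity $S(1)+\Lambda\Sigma=q\Sigma$. Note that $\chi_{\{x=0\}}$ has the stated one-sided continuity. This proves (b).

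For (c), let $\varphi_t$ be the flow of $f$ and put

$$
\mathcal N\psi(x,y)=\chi_{\{x=0\}}+S(y)+\Lambda\mathcal M\psi(x,y)+\int\psi\big((x-z)^+,ye^{-\xi\min\{x,z\}}\big)\nu(dz).
$$

Conditioning (5) on the first jump of $L$ gives

$$
\Phi(x,y)=\int_0^\infty e^{-(q+\lambda)t}\,\mathcal N\Phi(x,\varphi_t(y))\,dt.\tag{16}
$$

By (b), $\mathcal N\Phi$ is continuous in $y$. Thus $\Phi$ is $C^1$ along the flow, with derivative $(q+\lambda)\Phi-\mathcal N\Phi$. This is (8). Conversely, integrating (8) along the flow gives (16). The right side of (16) is a contraction with modulus $(\Lambda+\lambda)/(q+\lambda)$, so the solution is unique. ∎

**A.3 Proof of Proposition 2.** The function (9) is lower semicontinuous, because $u$ is continuous in $y$. By left-continuity in $x$, we have $u(\bar x(y),y)\ge0$ whenever $\bar x(y)\ge0$. If there is no inversion, then $u\ge0$ for $x\le\bar x(y)$ and $u\le0$ for $x>\bar x(y)$. Optimality follows from (7).

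Conversely, let $(a,b,y)$ be an inversion. Since $u(x,y)\le u(0,y)+cx$, we may assume $a>0$. By **Proposition 1**(b), there is $\varepsilon\in(0,a)$ such that

$$
u(a-z,y')<0<u(b-z,y')\qquad\text{for }0\le z<\varepsilon,\ |y'-y|<\varepsilon .
$$

The event $\{L_{\tau_1}<\varepsilon,\ |Y^{\infty,y}_{\tau_1}-y|<\varepsilon\}$ has positive probability, by right-continuity of the paths at $0$. On this event, (P2) shows that the systems started from $(a,y)$ and $(b,y)$ have the same population at $\tau_1$. Any threshold control then either refills the lower storage or fails to refill the higher one. Hence (7) is positive for at least one of the two initial states. ∎

### Appendix B: Estimates of the net gain

Set $w=\Phi+cx$ and $\tilde w=\mathcal M\Phi+cx=\min\{w,\,w(1,\cdot)+d\}$. Then $u=w-w(1,\cdot)-d$. Since $\mathbb E X^x=x-\int_0^x\beta$, equation (5) is equivalent to

$$
qw(x,y)=H(x)+\mathbb E\big[S(Y^{x,y})+\Lambda\tilde w(X^x,Y^{x,y})\big].\tag{17}
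$$

**B.1 Increase in the storage variable.** Fix $x_0\in[0,1]$. Let $\rho\ge0$ be the supremum of $w(b,y)-w(a,y)$ over $0\le a\le b\le x_0$ and $y\in[0,1]$. For such $a$ and $b$, we have $X^a\le X^b\le x_0$ and $Y^{b,y}\le Y^{a,y}$. Since $\tilde w$ is nondecreasing in $y$,

$$
\tilde w(X^b,Y^{b,y})\le\tilde w(X^b,Y^{a,y})\le\tilde w(X^a,Y^{a,y})+\rho .
$$

Therefore (17) gives $q\{w(b,y)-w(a,y)\}\le H(b)-H(a)+\Lambda\rho$. Taking suprema, we obtain

$$
\delta\rho\le\sup_{0\le a\le b\le x_0}\{H(b)-H(a)\}.\tag{18}
$$

For $x_0=\hat x$ this gives $\rho=0$, and hence

$$
q\{u(b,y)-u(a,y)\}\le H(b)-H(a)\le0,\qquad 0\le a\le b\le\hat x.\tag{19}
$$

**B.2 Comparison with the full storage.** Put $J=S+\Lambda\Phi(1,\cdot)$, whose oscillation is at most $q\Sigma$. From $\mathcal M\Phi\ge\Phi(1,\cdot)$ and $\tilde w\le\Phi(1,\cdot)+c+d$ we get

$$
q\Phi(1,y)\ge\mathbb EJ(Y^{1,y}),\qquad qw(x,y)\le H(x)+\mathbb EJ(Y^{x,y})+\Lambda(c+d).
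$$

By (P2), $Y^{x,y}=Y^{1,y}$ on $\{Z<x\}$. Subtracting gives

$$
qu(x,y)\le H(x)+q\Sigma\beta(x)-\delta(c+d).\tag{20}
$$

In the other direction, (5) and the monotonicity of $\mathcal M\Phi$ in both variables give

$$
q\{\Phi(x,y)-\Phi(1,y)\}\ge\beta(x)-\beta(1)+\mathbb E\big[S(Y^{x,y})-S(Y^{1,y})\big].\tag{21}
$$

The random variable in the last expectation is nonnegative.

**B.3 Comparison with the problem without algae.** Set $U(x)=u(x,0)$ and $h=\delta\{w(1,0)+d\}$. On $y=0$, equation (17) becomes

$$
qU(x)=H(x)-h+\Lambda\,\mathbb E\min\{U(X^x),0\},\tag{22}
$$

and $U(1)=-d$. We claim that

$$
u(x,y)\le U(x)+\Sigma\,\mathbb E[e^{-\delta T_x}].\tag{23}
$$

Let $\Theta(y)=\mathbb E\int_0^\infty e^{-\delta t}S(Y_t^{\infty,y})\,dt$. This function is nondecreasing. By the Markov property, $q\Theta(y)=\mathbb E[(S+\Lambda\Theta)(Y^{\infty,y})]$. Since $Y^{x,y}\ge Y^{\infty,y}$, the function $\psi(x,y)=\Phi(x,0)+\Theta(y)$ satisfies $\mathcal T\psi\ge\psi$. Iteration gives

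$$
\Phi(1,y)\ge\Phi(1,0)+\Theta(y).
$$

Next, start from $(x,y)$ and replenish exactly when $U(X_{\tau_j})>0$. The expected depletion and replenishment costs total $\Phi(x,0)$. Before $T_x$ the storage is never empty, so the population equals $Y_t^{\infty,y}$. Therefore

$$
\Phi(x,y)\le\Phi(x,0)+\Theta(y)+\Sigma\,\mathbb E[e^{-\delta T_x}].
$$

Subtracting the last two inequalities proves (23).

### Appendix C: Proof of Proposition 3

**C.1 Sufficiency and the error bound.** If $c\le c^*$, then $\hat x=1$, and (19) excludes inversions.

For general $c$, (11) gives $H(b)-H(a)\le q(c-c^*)^+$ whenever $0\le a\le b\le1$. Apply (18) with $x_0=1$. If $\bar x(y)\ge0$, then $u(\bar x(y),y)\ge0$, and so

$$
u^-(x,y)\le q(c-c^*)^+/\delta\qquad\text{for }x\le\bar x(y).
$$

Also $u^+(x,y)=0$ for $x>\bar x(y)$. The bound follows from (7) and $\sum_{j\ge1}(\Lambda/q)^j=\Lambda/\delta$.

For necessity, assume $c>c^*$, so that $H$ is not nonincreasing on $[0,1]$. We distinguish two cases.

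**C.2 The case $H(1)=\inf_{[0,1]}H$.** There is $b<1$ such that $m=\inf_{[0,b]}H$ satisfies $H(1)\le m<H(b)$. Choose $h>m$ with $H(b)-h>\Lambda(h-m)/\delta$. For this $h$, equation (22) has a unique bounded Borel solution $U$ on $[0,1]$, by contraction.

Since $qU\le H-h$, the number $d=-U(1)$ is positive, and $U(a)<0$ for some $a<b$. With this $d$, the function $w=U+h/\delta$ solves (17) on the invariant line $y=0$. By uniqueness on that line, $U=u(\cdot,0)$.

Let $M=\sup_{[0,b]}U^-$. Equation (22) gives $-qM\ge m-h-\Lambda M$, so $M\le(h-m)/\delta$. Consequently $qU(b)\ge H(b)-h-\Lambda M>0$. Thus $(a,b,0)$ is an inversion.

**C.3 The case $H(1)>\inf_{[0,1]}H$.** We prove a stronger statement: *for every $r\in(0,\beta(1)/q)$ there are $(d,\xi,S)$ with $d=rS(1)$ for which an inversion exists.*

For any $d$, let $M=\sup_{[0,1]}U^-$. Equation (22) at $x=1$ gives $h\ge H(1)-\Lambda M$. The inequality $qU\le H-h$ gives $qM\ge h-\inf H$. Hence

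$$
M\ge\varepsilon_0:=\frac{H(1)-\inf H}{q+\Lambda}>0 .
$$

Choose $\sigma\in(0,\delta\varepsilon_0)$ and set $d=r\sigma$. There is $a$ with $U(a)<-\sigma/\delta$, and $a<1$ because $d<\sigma/\delta$. By (23), $u(a,1)<0$ for every $\xi$ and every $S$ with $S(1)=\sigma$.

Choose $b\in(a,1)$ with $c(1-b)+d<\sigma\beta(1)/q$, and put $\varepsilon=(1-b)/3$. Let $S$ equal $0$ on $[0,e^{-\xi(1-\varepsilon)}]$, equal $\sigma$ on $[e^{-\xi(b+\varepsilon)},1]$, and be linear in between.

On the event $E_\xi=\{Z\ge1,\ \|f'\|_\infty\mathbf e\le\xi\varepsilon\}$, equation (1) gives $S(Y^{b,1})=\sigma$ and $S(Y^{1,1})=0$. By (21),

$$
u(b,1)\ge\sigma\,\mathbb P(E_\xi)/q-c(1-b)-d .
$$

As $\xi\to\infty$, we have $\mathbb P(E_\xi)\to\beta(1)$. Hence $(a,b,1)$ is an inversion for large $\xi$. ∎

### Appendix D: Proof of Proposition 4

By (19), the first assertion follows once $u\le0$ on $(\hat x,1]\times[0,1]$. Under (A), this is (20). Under (B), it follows from (23) and the inequality

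$$
U(x)\le-\delta d/q\qquad\text{for }\hat x<x\le1,\tag{24}
$$

which we prove in D.1–D.3.

**D.1 Log-convexity of $k$.** We use the following theorem of Shanthikumar [14]. If independent, identically distributed positive random variables have a log-convex survival function, then so does the sum of an independent, geometrically distributed number of them.

For $\varepsilon>0$, consider the function

$$
\bar\nu_\varepsilon(x)=e^{-\varepsilon x}\{\delta+\bar\nu(x+\varepsilon)\}+\mu\varepsilon^{-1}e^{-x/\varepsilon}.
$$

It is bounded and log-convex, and it decreases to $0$. It is therefore the Lévy tail of a compound Poisson process whose jumps satisfy the hypothesis of the theorem. Let $k_\varepsilon$ be the survival function of that process at an independent exponential time of rate $\Lambda$. By the theorem, $k_\varepsilon$ is log-convex on $(0,\infty)$.

Let $\Psi$ be the Laplace exponent of $L$. The exponents $\Psi_\varepsilon(s)=s\int_0^\infty e^{-sx}\bar\nu_\varepsilon(x)\,dx$ converge to $\delta+\Psi(s)$ as $\varepsilon\to0$. Hence

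$$
s\int_0^\infty e^{-sx}k_\varepsilon(x)\,dx=\frac{\Psi_\varepsilon(s)}{\Lambda+\Psi_\varepsilon(s)}\ \longrightarrow\ \frac{\delta+\Psi(s)}{q+\Psi(s)}=s\int_0^\infty e^{-sx}\,\frac{k(x)}q\,dx .
$$

By Helly's theorem and uniqueness of Laplace transforms, $k_\varepsilon\to k/q$ at the continuity points of $k$. The convexity inequality for $\log k$ holds at these points, and then on all of $(0,\infty)$ by left-continuity. In particular, $Z$ has no atoms in $(0,\infty)$.

Call a function *relatively convex* if it is a convex function of the variable $\int_0^xk$. For a locally Lipschitz $F$, this means that $F'/k$ agrees almost everywhere with a nondecreasing function. For $x>t\ge0$, using right derivatives,

$$
\frac{\Lambda\beta'(x-t)}{k(x)}=\frac{k'(x-t)}{k(x-t)}\cdot\frac{k(x-t)}{k(x)} .
$$

The first factor is nonpositive and nondecreasing in $x$. The second is positive and nonincreasing in $x$. Their product is nondecreasing, so $\beta(\cdot-t)$ is relatively convex on $(t,\infty)$. In particular, $H$ is relatively convex on $(0,\infty)$.

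We will use the following property of such functions. A relatively convex function on $(a,1]$ is either nondecreasing there or nonincreasing on some interval $(a,a']$ with $a'>a$.

**D.2 The shape of $U$.** Since $Z$ has no positive atoms, the contraction in (22) preserves continuity on $(0,1]$. Thus $U$ is continuous there. Let $x_0$ be the largest point of $[0,1]$ such that $U$ is nonincreasing on $[0,x_0]$. By (19), $x_0\ge\hat x$. We show that $U$ is nondecreasing on $(x_0,1]$.

Assume $x_0<1$. Since $U(x)-cx$ is nonincreasing, the limit $U_*=U(x_0+)$ exists and is at most $U(x_0)$. Set $n_*=\min\{U_*,0\}$ and

$$
n_1=\big(\min\{U,0\}-n_*\big)\chi_{[0,x_0]},\qquad v=(U-U_*)\chi_{(x_0,1]},\qquad \pi(r)=\min\{U_*+r,0\}-n_* .
$$

The function $n_1$ is nonnegative and nonincreasing. The function $\pi$ is nondecreasing and $1$-Lipschitz, with $\pi(0)=0$. Moreover, $\min\{U,0\}=n_*+n_1+\pi(v)$. Hence (22) gives

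$$
qv(x)=F(x)+\Lambda\,\mathbb E\,\pi(v(X^x)),\qquad 0\le x\le1,\tag{25}
$$

where $F=0$ on $[0,x_0]$ and

$$
F(x)=H(x)-h-qU_*+\Lambda n_*+\Lambda\,\mathbb En_1(X^x)\qquad\text{for }x>x_0 .
$$

For $0\le r<n_1(0)$, put $t_r=\sup\{t:n_1(t)>r\}\le x_0$. The layer-cake formula gives

$$
\mathbb En_1(X^x)=\int_0^{n_1(0)}\beta(x-t_r)\,dr\qquad\text{for }x>x_0 .
$$

By D.1, $F$ is relatively convex on $(x_0,1]$. Also $F(x_0+)=0$, by (25) and $v(x_0+)=0$.

On any interval $[0,x']$, equation (25) defines a contraction. Iterating it from $0$ shows that, if $F$ is monotone on that interval, then $v$ is monotone in the same direction.

If $F$ were nonincreasing on some $(x_0,x']$ with $x'>x_0$, then $U$ would be nonincreasing on $[0,x']$. This contradicts the choice of $x_0$. Hence $F$ is nondecreasing on $[0,1]$, and so is $v$. This proves the claim.

**D.3 Proof of (24).** Assume $\hat x<1$. On $(x_0,1]$, D.2 gives $U\le U(1)=-d\le-\delta d/q$.

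It remains to consider $\hat x<x\le x_0$. We have $H(\hat x+)\le H(\hat x)$. Relative convexity and the maximality of $\hat x$ then show that $H$ is nondecreasing on $(\hat x,1]$. Thus $H(\hat x+)=\inf_{[0,1]}H$, and

$$
qU(x)\le qU(\hat x+)\le\inf H-h .
$$

Let $M=\sup U^-\ge d$. Equation (22) gives $-qM\ge\inf H-h-\Lambda M$. Hence $\inf H-h\le-\delta M\le-\delta d$, which proves (24).

**D.4 Sharpness of (B).** Take $\mu=0$ and $\nu(dz)=e^{-z}dz$. For $x,s>0$,

$$
\mathbb E e^{-sT_x}=(1+s)^{-1}e^{-sx/(1+s)} .
$$

In particular, $-\beta'/k$ is strictly decreasing. Given $x_1\in(0,1)$, choose $c=-\beta'(x_1)/k(x_1)$. Then $\hat x=x_1$ and $H(1)>\inf_{[0,1]} H$.

By C.3, there are problems with an inversion for which the ratio of the left to the right side of the inequality in (B) is arbitrarily close to

$$
\frac{q^2\,\mathbb E e^{-\delta T_{x_1}}}{\delta^2\,\mathbb E e^{-qT_1}} .
$$

This ratio tends to $1$ as $\Lambda\to0$ and $x_1\to1$.

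**D.5 Condition (12).** Here $Z$ is the sum of an independent geometric number $I$ of jumps, with $\mathbb P(I=i\mid I\ge i)=q/(q+\lambda)$.

Fix $x>0$. On $\{Z\ge x\}$, consider the first jump that brings the partial sum to at least $x$. Conditionally on its index and on the preceding jumps, its overshoot is less than $\varepsilon$ with probability at least $1-e^{-\theta\varepsilon}$. Independently, it is the last jump with probability $q/(q+\lambda)$. Therefore

$$
\beta(x)-\beta(x+\varepsilon)\ge\frac q{q+\lambda}\big(1-e^{-\theta\varepsilon}\big)\beta(x).
$$

Subdividing intervals, letting the mesh tend to $0$, and using $\beta(0+)\le\beta(0)=1$, we obtain

$$
\beta(x)\le e^{-\gamma x},\qquad H(b)-H(a)\le\int_a^b\{c\delta-(\gamma-c\Lambda)\beta(s)\}\,ds\quad(0\le a\le b).\tag{26}
$$

Assume (12). The second inequality shows that $\beta(x)<c\delta/(\gamma-c\Lambda)$ for $x\in(\hat x,1]$. For such $x$, the bound $\int_0^x\beta\le1/\gamma$ gives

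$$
H(x)+q\Sigma\beta(x)\le\frac{(1+q\Sigma)c\delta}{\gamma-c\Lambda}+c\delta+\frac{c\Lambda}\gamma\le\delta(c+d).
$$

This is (A). ∎

### Appendix E: Proof of Proposition 5

**E.1 A limiting problem.** Consider the problem with $L_t=t$, $f=0$, $c=d=1$ and $S(y)=s_0y$, where $s_0=0.85e^5/49$, and with no depletion penalty. We mark its quantities by $\circ$. The proof of **Proposition 1**(a) applies unchanged. The operator $\mathcal T^\circ$ preserves continuity, so $\Phi^\circ$ is continuous on $D$.

The cost of never replenishing is $\Phi^{\rm null}(x,y)=s_0y(0.2+9.8e^{-5x})$. Put

$$
g(x,y)=\Phi^{\rm null}(x,y)-\Phi^{\rm null}(1,y)-(2-x)=0.17\,y\big(e^{5(1-x)}-1\big)-(2-x).
$$

The telescoping argument of A.2, applied to $\Phi^{\rm null}$, gives

$$
V:=\Phi^{\rm null}-\Phi^\circ=\sup_\eta\,\mathbb E\sum_{j\ge1}e^{-\delta\tau_j}g(O_j)\chi_{\{\eta_j>0\}}.\tag{27}
$$

Let $\Gamma_x(t)=e^{-\delta t}g(X_t^x,Y_t^{x,1})$. For $t\ge x$, we have $\Gamma_x(t)=e^{-\delta(t-x)}\Gamma_x(x)$. For $t\le x$,

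$$
\begin{aligned}
\Gamma_x(t)&=0.17\big(e^{5(1-x)}-e^{-5t}\big)-e^{-0.1t}(2-x+t),\\
e^{0.1t}\,\Gamma_x'(t)&=\big[0.85(e^{-4.9t}-1)+0.1t\big]+0.1\big(\tfrac12-x\big).
\end{aligned}
$$

The bracket is convex, vanishes at $t=0$ and is negative at $t=1$. It is therefore negative on $(0,1]$. We apply this at three storage levels.

*Storage $1$.* We have $\Gamma_1\le\Gamma_1(0)=-1$ on $[0,1]$. Since $g$ is nondecreasing in $y$, it is negative at every state reached from a full storage. Hence $V(1,\cdot)=0$, and only the first replenishment can contribute positively to (27). In particular, $u^\circ(x,1)=\Gamma_x(0)-V(x,1)$.

*Storage $1/2$.* We have $\Gamma_{1/2}(0)=0.17(e^{2.5}-1)-1.5>0$, and $\Gamma_{1/2}$ is strictly decreasing on $[0,1/2]$. Therefore

$$
V(1/2,1)\le\mathbb E\sup_{t\ge\tau_1}\Gamma_{1/2}(t)^+<\Gamma_{1/2}(0).
$$

Thus $u^\circ(1/2,1)>0$ for every $\Lambda$.

*Storage $1/4$.* Here $\Gamma'_{1/4}(0)>0$, so $\Gamma_{1/4}(t_0)>\Gamma_{1/4}(0)$ for some $t_0>0$. Replenish only at the first observation after $t_0$. The expected gain in (27) tends to $\Gamma_{1/4}(t_0)$ as $\Lambda\to\infty$. Thus $u^\circ(1/4,1)<0$ for all large $\Lambda$.

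**E.2 Passage to the stated problem.** Fix such a $\Lambda$. The function $\Phi/n$ is the fixed point of an operator $\mathcal T'$ of the form (5), with $c=d=1$, $S(y)=s_0y$ and depletion penalty $1/n$.

As $\theta=\lambda\to\infty$, the mean of $L_t$ tends to $t$ and its variance tends to $0$. Hence $L_{\mathbf e}-\mathbf e\to0$ in probability. By (1), the states of the two problems at time $\mathbf e$ differ by at most $|L_{\mathbf e}-\mathbf e|$ in the storage and by at most $\xi|L_{\mathbf e}-\mathbf e|+G\mathbf e$ in the population. These bounds do not depend on the initial state.

The function $\mathcal M^\circ\Phi^\circ$ is uniformly continuous. Consequently

$$
\|\Phi/n-\Phi^\circ\|_\infty\le\frac q\delta\,\|\mathcal T'\Phi^\circ-\mathcal T^\circ\Phi^\circ\|_\infty\to0
$$

as $(G,1/\theta,1/n)\to0$. Thus $(1/4,1/2,1)$ is eventually an inversion.

Finally, $\delta\ge\theta/(e^\theta-1)$ for large $\theta$. By **Remark 1**, condition (B) then holds when $S$ is replaced by $0$. ∎

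### Appendix F: Proof of Proposition 6

**F.1 The critical cost.** The sum of $i$ uniform jumps is less than $x\in(0,1]$ with probability $x^i/i!$. Hence $\beta(x)=1-qe^{\kappa_2x}/(q+\lambda)$ on $(0,1]$. The ratio $-\beta'/k$ is increasing, and the jump of $\beta$ at $0$ only increases the quotient in (11). Therefore $c^*=-\beta'(0+)/k(0+)=C(0)$.

**F.2 Reduction to one parameter.** Let $S\equiv0$, so that $\Phi$ does not depend on $y$. Put $p=U(0)$ and

$$
W(x)=\Phi(0)-\Phi(x)=p+cx-U(x).
$$

Equation (8) at $x=0$ gives $\delta\Phi(0)=1-\Lambda p^+$. For $x>0$ it then becomes

$$
(\delta+\lambda)U(x)+\Lambda U^+(x)=(\delta+\lambda)(p+cx)+\Lambda p^+-1-\lambda\int_0^x\{p+ct-U(t)\}\,dt.\tag{28}
$$

For each real $p$, this Volterra equation has a unique bounded solution on $(0,1]$. We denote its continuous extension to $[0,1]$ by $U_p$. The right side of (28) is strictly increasing in $p$ and nondecreasing in $U$. Hence $U_p(x)$ is strictly increasing in $p$. The actual value of $p$ is determined by $U_p(1)=-d$.

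For this value, $W$ is nonnegative and nondecreasing. Thus $p\ge U_p(0)$, and the right side of (28) is a concave function of $x$ with the same sign as $U_p$. It follows that an inversion exists if and only if

$$
U_p(0)<0<\max_{[0,1]}U_p .
$$

The first inequality is equivalent to $p<p_1:=1/(q+\lambda)$.

Deleting the term $\Lambda U^+$ from (28) gives a linear equation with solution

$$
\tilde U_p(x)=p+cx-\frac{1-\Lambda p^+}{\delta+\lambda}\,e^{\kappa_1x}.
$$

By uniqueness, $U_p\le0$ on $[0,1]$ if and only if $\tilde U_p\le0$ there, and the two functions then coincide. Let $p_0$ be the unique number with $\max_{[0,1]}\tilde U_{p_0}=0$. An inversion exists exactly when $p_0<p<p_1$, that is, when

$$
-U_{p_1}(1)<d<-U_{p_0}(1).\tag{29}
$$

**F.3 The endpoints.** Since $\tilde U_{p_1}(0)=0$, we have $p_0\le p_1$. Thus $\Lambda p_0^+<1$, and $\tilde U_{p_0}$ is strictly concave. Let $\zeta$ be its maximizer on $[0,1]$. If $\zeta=0$, then $p_0=p_1$. If $\zeta=1$, then $U_{p_0}(1)=0$. In both cases no $d>0$ satisfies (29).

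If $0<\zeta<1$, the equations $\tilde U_{p_0}(\zeta)=\tilde U'_{p_0}(\zeta)=0$ give

$$
p_0=c(1/\kappa_1-\zeta)>0,\qquad c=C(\zeta).
$$

Conversely, suppose that $c=C(\zeta)$ with $\zeta\in(0,1)$. The choice $p=c(1/\kappa_1-\zeta)$ gives

$$
\tilde U_p(x)=\frac c{\kappa_1}\big\{1+\kappa_1(x-\zeta)-e^{\kappa_1(x-\zeta)}\big\}.
$$

Hence this $p$ is $p_0$. We read off that $p_0<p_1$ and $-U_{p_0}(1)=d_2>0$.

For such $c$, it remains to compute $U_{p_1}$. We have $R(0)=p_1$ and $(q+\lambda)R'=\lambda R+c\Lambda$. Hence the function $p_1+cx-R(x)$ solves (28) on $[0,\min\{x^\sharp,1\}]$, where it is nonnegative.

If $x^\sharp\ge1$, then $-U_{p_1}(1)\le0=\Delta(1)$. If $x^\sharp<1$, continue the function by

$$
p_1+cx-R(x^\sharp)e^{\kappa_1(x-x^\sharp)} .
$$

This continuation is concave and vanishes at $x^\sharp$. Its slope there is negative, because $R'(x^\sharp)>c$ implies $\kappa_1R(x^\sharp)>c$. It is therefore negative on $(x^\sharp,1]$ and solves (28) there. This gives $-U_{p_1}(1)=\Delta(x^\sharp)>0$.

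For $d>0$, condition (29) is thus $d_1<d<d_2$, and $0\le d_1<d_2$. When it holds, we have $p>p_0>0$, $U_p(0)<0$ and $U_p(1)<0$. The concavity found in F.2 gives the stated form of the set where $u>0$. ∎

### Appendix G: Proof of Proposition 7

We have $q=0.3$ and $50q/(q+\lambda)>11.5$, so (26) holds with $\gamma=11.5$. Also $c\delta=c\Lambda=0.045$ and $1+q\Sigma\le10$.

Let $x_*=\max\{x\ge0:\beta(x)\ge0.004\}$. Since $e^{-5.75}<0.004$, we have $x_*<1/2$. Since $(11.5-0.045)\times0.004>0.045$, inequality (26) shows that $H$ is strictly decreasing on $[0,x_*]$. Thus $x_*\le\hat x$, and by (19), $u(\cdot,y)$ is strictly decreasing on $[0,x_*]$.

Using $c\Lambda\int_0^x\beta\le0.045/11.5<0.004$, we obtain

$$
H(x)+q\Sigma\beta(x)-\delta(c+d)\le10\beta(x)+0.045x-0.0635 .
$$

On $(x_*,1/2]$ the right side is at most $0.04+0.0225-0.0635<0$. On $[1/2,1]$ it is at most $10e^{-11.5x}+0.045x-0.0635$, which is convex and negative at both endpoints. Hence (A) holds, and (20) gives $u<0$ for $x>x_*$.

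By (21), $qu(0,y)\ge1-\beta(1)-q(c+d)>0$. Therefore $0\le\bar x(y)\le x_*<1/2$. Moreover, $u(x,y)$ is strictly positive for $x<\bar x(y)$ and strictly negative for $x>\bar x(y)$. For fixed $x$, these strict signs persist under small changes of $y$, by **Proposition 1**(b). Hence $\bar x$ is continuous. ∎
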